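# The Price of a Small Critic - A Nearly Tight Memory-Variance Trade-off for Exact Policy Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A temporal difference (TD) critic reduces the noise of policy learning, but a lookup table costs one variable per state. We ask how much of this benefit a smaller learner can obtain. We allow any smooth stochastic approximation rule with $m$ variables, updated once per episode, whose nondegenerate rest point follows a locally optimal policy exactly as the environment varies. The tasks are layered, with $S$ states and horizon $H$, and some direction in the actor's parameters affects every state. On an open set of nearly uniform environments, the asymptotic variance of every such rule exceeds the Cramér-Rao bound by a factor of order at least $\min\{H,(S/m)/\log(2+S/m)\}$. A multi-step TD actor-critic matches this up to the logarithm when $m$ is at least twice the size of the actor. We also consider rules that multiply local eligibilities by one broadcast signal computed from states and rewards. If such a rule is exact and attains the Cramér-Rao bound, then at every state where the policy is adjustable its signal is the TD error, up to a gain and a baseline.

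## 1 Introduction

Policy gradient methods range between two extremes. The actor-only algorithm of Marbach and Tsitsiklis [2] stores one number besides the policy parameters. It has the correct stationary points, but its updates are noisy. An actor-critic (AC) algorithm with a lookup table reduces the noise by storing a value for every state. Small critics are meant to bridge the two. They usually introduce a bias, although compatible critics trained on complete returns do not [3, 4]. It is natural to hope that a good enough architecture, perhaps nonlinear or with learned features, would be small, unbiased and nearly as accurate as the table.

The same question arises in neuroscience, where phasic dopamine is commonly interpreted as a TD error [5]. Di Castro, Volkinshtein and Meir [1] derived a dopamine-like AC rule and expected it to converge better than rules driven by the reward itself. Their analysis uses a lookup table, while their spiking network uses a smaller critic. Two questions remain. How much of the advantage survives when the learner has far fewer adjustable variables than the task has states? And could another broadcast signal do as well as the TD error?

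We answer both for layered tasks and for smooth rules that learn a local optimum exactly. The learner may apply an arbitrary function to each complete episode, and it may be designed for the environment at hand. Even so, on an open set of nearly uniform environments, $m$ variables force an asymptotic sample cost of about $\min\{H,S/m\}$ times the statistical optimum, up to a logarithm. This holds for any actor with a parameter direction that affects every state. A simple strategy is therefore nearly optimal: keep a full value table on equally spaced layers and sum the rewards in between. We then show, in every environment of our model, that an exact and statistically optimal rule driven by a single signal must broadcast the TD error wherever the policy is adjustable.

## 2 A Memory-Variance Trade-off for Actor-Critic Learning

TD and Monte Carlo value estimates are compared in [7, 8], and the variance of AC gradient estimates is studied in [9]. Cramér-Rao bounds for policy gradients, with estimators that attain them, appear in [10, 11, 12]. These works either treat particular estimators or leave memory unrestricted. Memory-sample lower bounds are known for supervised problems such as parity and regression [13, 14], with memory counted in bits. The new feature here is a variance bound that depends on the number of adjustable variables and holds for all exact rules, whatever their architecture.

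### 2.1 Problem Formulation

Fix integers $H,W\ge2$. A *cycle* starts at a recurrent state $x_1=x^*$, visits one state $x_t$ in each layer $t=2,\dots,H$, and ends at $x_{H+1}=x^*$. The layers are disjoint copies of $\mathbb Z_W$, so there are $S=1+(H-1)W$ states. At step $t$ the agent draws an action $u_t$ from a finite set according to $\mu(u|x_t,\theta)>0$, which is smooth ($C^\infty$) in $\theta\in\mathbb R^K$. It receives a reward $r_t\in\{-1,1\}$ and moves to the next layer.

An *environment* is a kernel $p(r,y|x,u)$ that gives positive probability to both rewards and all states $y$ of the next layer. We write $p^\circ$ for the kernel under which these outcomes are uniform, and set

$$\mathcal P=\{p:\ p^\circ/2\le p\le 2p^\circ\}.$$

The objective is $J(\theta,p)=\mathrm E_{\theta,p}[\sum_t r_t]-R(\theta)$. The first term is $H$ times the average reward per stage, and $R$ is a smooth penalty, possibly zero. Define

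$$h(x_t)=\mathrm E\Big[\sum_{s\ge t}r_s\,\Big|\,x_t\Big],\qquad d_t=r_t+h(x_{t+1})-h(x_t),\qquad \psi_t=\nabla\log\mu(u_t|x_t,\theta),$$

where $h(x_{H+1})$ is read as zero and $\nabla$ acts on $\theta$. Both $d_t$ and $\psi_t$ have mean zero given the history up to $x_t$. The likelihood ratio formula therefore gives

$$\nabla J=\sum_t\mathrm E[\psi_td_t]-\nabla R. \tag{1}$$

The next assumption says that some direction in parameter space affects the policy in every state. A bias weight of a stochastic neuron is an example (Section 3).

**Assumption 2.1.** *There are an open set $\Theta$, a vector $v\in\mathbb R^K$ and a constant $B$ such that $\phi(x,u)=v^\top\nabla\log\mu(u|x,\theta)$ satisfies $|\phi|\le B$ and $\mathrm E[\phi^2|x]\ge1$ for all states $x$ and all $\theta\in\Theta$.*

A *rule with $m$ variables* maintains a vector $w\in\mathbb R^m$ whose first $K$ coordinates are $\theta$. It runs a cycle $\omega$ under the current policy and updates

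$$w\leftarrow w+\gamma\,g(w,\omega),$$

where $\gamma$ is a step size. The function $g$ is smooth in $w$ and otherwise arbitrary. It may use eligibility traces, complete returns, or any other computation on the states, actions and rewards of the cycle. Let $\bar g(w,p)=\mathrm E_{\theta,p}[g(w,\omega)]$.

Suppose $\theta$ is a *nondegenerate local maximum* of $J(\cdot,p)$, meaning that $\nabla J=0$ and $\mathcal H=\nabla^2J$ is negative definite. It then continues to a smooth family $\theta^*(p')$ of local maxima for $p'$ near $p$. Likewise, a rest point $w$, with $\bar g(w,p)=0$ and invertible Jacobian $A=\partial_w\bar g(w,p)$, continues to a smooth family $w(p')$.

**Definition 2.1.** *A rule is **exact** at $(\theta,p)$ if it has such a rest point and the actor part of $w(p')$ equals $\theta^*(p')$ for all $p'$ near $p$. It is **exact to order $k$** if the difference is $O(|p'-p|^{k+1})$.*

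To measure accuracy, define at the rest point

$$\zeta(\omega)=\Lambda g(w,\omega),\qquad \Lambda=(\mathcal H\ \ 0)A^{-1},\qquad \mathcal V=\mathrm E_{\theta,p}\big[(v^\top\zeta)^2\big]. \tag{2}$$

These quantities have a standard interpretation [20, 21]. Suppose $A$ is Hurwitz and the step sizes are $\gamma_\tau=\tau^{-a}$, with $1/2<a<1$. Conditionally on convergence to $w$, the averaged iterates after $T$ cycles satisfy

$$\sqrt T(\bar\theta_T-\theta)\Rightarrow N\big(0,\ \mathcal H^{-1}\mathrm{Cov}(\zeta)\mathcal H^{-1}\big).$$

Thus $\mathcal V$ is proportional to the number of cycles needed to learn $v^\top\mathcal H\theta$ to a given high accuracy. It includes the noise that reaches the actor through the critic. Our proofs use only definition (2).

The size of a rule enters the analysis through the following lemma.

**Lemma 2.1.** *If a rule with $m$ variables is exact at $(\theta,p)$, then near $p$*

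$$\nabla J(\theta,p')-\mathrm E_{\theta,p'}[\zeta]=\sum_{i=1}^m q_i(p')\,\tilde q_i(p'), \tag{3}$$

*where the smooth functions $q_i\in\mathbb R$ and $\tilde q_i\in\mathbb R^K$ all vanish at $p$. If the rule is exact to order $k\ge1$, then (3) holds up to $O(|p'-p|^{k+1})$.*

The *score* of a perturbation $\dot p$ of the environment is $\sigma=\sum_t(\dot p/p)(r_t,x_{t+1}|x_t,u_t)$. The Cramér-Rao bound, for cycles generated at $(\theta,p)$, is

$$\mathcal V^*=\sup_{\dot p\ne0}\ \frac{\big(\partial_p(v^\top\nabla J)[\dot p]\big)^2}{\mathrm E[\sigma^2]}.$$

**Lemma 2.2.** *A rule that is exact to order one satisfies $\mathcal V\ge\mathcal V^*$, with equality if and only if $v^\top\zeta$ is a score. Under Assumption 2.1, $\mathcal V^*\ge H/2$ for $\theta\in\Theta$ and $p\in\mathcal P$.*

Both lemmas are proved in Section A of the supplementary material.

### 2.2 A sparse critic and its near optimality

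Algorithm 1 is a familiar multi-step TD method [6] that treats $L$ consecutive steps as one transition. For $L=1$ it is a TD(0) actor-critic with a lookup table. For $L=H$ it is an actor-only method with a scalar baseline.

---

**Algorithm 1** Actor-Critic with a Critic on Every $L$-th Layer

---

1. Given $1\le L\le H$ and $\Gamma>0$, put $M=\lceil H/L\rceil$, $t_j=1+jL$ for $0\le j<M$, and $t_M=H+1$.
2. Store $\theta$ and a table $\tilde h_j$ on layer $t_j$ for each $j<M$. Set $\tilde h_M=0$.
3. After each cycle compute, for all $j<M$,
$$\tilde d_j=\sum_{t_j\le t<t_{j+1}}r_t+\tilde h_{j+1}(x_{t_{j+1}})-\tilde h_j(x_{t_j}),\qquad e_j=\sum_{t_j\le t<t_{j+1}}\psi_t .$$
4. **Critic:** $\tilde h_j(x_{t_j})\leftarrow\tilde h_j(x_{t_j})+\gamma\Gamma\tilde d_j$ for all $j<M$.
5. **Actor:** $\theta\leftarrow\theta+\gamma\big(\sum_je_j\tilde d_j-\nabla R(\theta)\big)$.

---

The algorithm has $K+1+(M-1)W$ variables. As in [1], the actor and the critic share one time scale.

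**Theorem 2.3.** *Algorithm 1 is exact at every nondegenerate local maximum, and its Jacobian there is Hurwitz for all sufficiently large $\Gamma$. If Assumption 2.1 holds, $\theta\in\Theta$ and $p\in\mathcal P$, then $\mathcal V\le CB^2HL$ for an absolute constant $C$.*

The proof is in Section B. Our main result is that no rule of the same size does much better.

**Theorem 2.4.** *Let Assumption 2.1 hold and let $\theta^\circ\in\Theta$. There is a neighborhood $\mathcal N$ of $(\theta^\circ,p^\circ)$, independent of the rule and of $m$, with the following property. Let $(\theta,p)\in\mathcal N$, with $\theta$ a nondegenerate local maximum of $J(\cdot,p)$, and put*

$$\rho=\frac{S/m}{\log(2+S/m)}.$$

*(i) Every rule with at most $m$ variables that is exact at $(\theta,p)$ satisfies*

$$\mathcal V\ge c_0H\min\{H,\rho\}.$$

*(ii) Every rule with at most $m$ variables that is exact to order $k\ge2$ at $(\theta,p)$ satisfies*

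$$\mathcal V\ge c_0H\min\{H,k,\sqrt\rho\}.$$

*Here $c_0>0$ is an absolute constant.*

**Corollary 2.5.** *In the setting of Theorem 2.4, let $m\ge2K$, and let $\mathcal V_m$ be the infimum of $\mathcal V$ over exact rules with at most $m$ variables. With positive constants depending only on $B$,*

$$c_B\big(1+\min\{H,\rho\}\big)\ \le\ \frac{\mathcal V_m}{\mathcal V^*}\ \le\ C_B\big(1+\min\{H,S/m\}\big).$$

*Proof.* We may take $\mathcal N\subset\Theta\times\mathcal P$. Lemma 2.2 and the case $L=1$ of Theorem 2.3 give $H/2\le\mathcal V^*\le CB^2H$. The lower bound follows from Theorem 2.4 and $\mathcal V_m\ge\mathcal V^*$. For the upper bound, use Algorithm 1 with $L=\lceil H/M'\rceil$, where $M'=\lceil(m-K)/W\rceil$. ∎

Two cases are worth noting. With $O(W/\log H)$ variables, an exact rule improves on the actor-only method by at most a constant factor in these environments. To come within a constant factor of the Cramér-Rao bound at large horizons, it needs a number of variables proportional to $S$.

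The proof of Theorem 2.4, given in Section D, exploits the fact that the left side of (3) is a polynomial in the environment. A sum of $m$ products has a Hessian of low rank along a complex variety of codimension at most $2m$. We follow this variety to a complex "environment" in which actions have long-lasting effects. There the Hessian of the true gradient is far from every matrix of low rank, so $\zeta$ must be large to cancel it.

The difficulty is that a polynomial with small coefficients can be exponentially large at such a point. The next lemma lets us avoid this. A polynomial map $F(z)=\sum_{I}F_I\prod_{i\in I}z_i$ with vector coefficients is called *multi-affine*, and we write $\|F\|^2=\sum_I|F_I|^2$.

**Lemma 2.6.** *Let $\kappa\ge1$ be an integer, and let $V\subset\mathbb C^n$ be an irreducible algebraic variety of dimension at least $n-\kappa$ that contains $0$. For every multi-affine $F$ there is $z\in V$ with all $|z_i|\le1$ and*

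$$|F(z)|^2+\sum_{i=1}^n(1-|z_i|^2)\le\|F\|^2+\Delta,\qquad \Delta=2\kappa\Big(1+\log\Big(1+\frac n{2\kappa}\Big)\Big).$$

The lemma is proved in Section C. Several ideas behind the argument have precedents. Hessian ranks were used to bound the number of real messages by Abelson [15]. Passing from a short sum of products to a variety of small codimension is a known device in algebra and circuit complexity [16, 17]. The proof of Lemma 2.6 was suggested by Klartag's localization on complex varieties [18] and by Bansal's rounding with nearly uncorrelated increments [19].

## 3 Consequences for Neural Learning with a Broadcast Signal

**A McCulloch-Pitts actor**

Consider one layer of binary stochastic neurons, as in [1]. Neuron $i$ fires with probability $f_i=1/(1+\exp(-\sum_j\theta_{ij}I_j(x)))$, where $I(x)$ is any encoding of the state that includes a constant input $I_0=1$. The components of $\psi$ are the Hebbian terms $(u_i-f_i)I_j(x)$.

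Let $v$ be three times the coordinate vector of $\theta_{10}$. Then Assumption 2.1 holds with $B=3$ whenever $0.15<f_1<0.85$ in all states. With weight decay $R(\theta)=\lambda|\theta|^2/2$, $\lambda>0$, the point $\theta^\circ=0$ is a nondegenerate maximum at $p^\circ$. Theorem 2.4 therefore applies on a nonempty open set of environments. It covers every input encoding and every exact smooth plasticity rule, with $m$ counting all adjustable variables of the actor and the critic.

**The form of the modulatory signal**

We say that a rule has *broadcast form* if, at its rest point,

$$g(w,\omega)=\sum_{t=1}^H\big(e(x_t,u_t)D_t+o(x_t,u_t)\big). \tag{4}$$

The vectors $e,o\in\mathbb R^m$ are an arbitrary eligibility and an arbitrary unmodulated term. The scalar $D_t$ is the total modulation applied to the eligibility created at step $t$. It may be any function of the states and rewards of the cycle, but it does not see the actions directly. Delays, and eligibility traces with a time course common to all synapses, can be absorbed into $D_t$. Algorithm 1 has this form for every $L$.

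Call an exact rule *efficient* at $(\theta,p)$ if $\mathcal V=\mathcal V^*$ for every direction $v$.

**Theorem 3.1.** *Let $p$ be any environment. Let a rule of any size be exact at $(\theta,p)$ and have broadcast form. Let $x$ be a state of layer $t$ at which $\nabla\mu(\cdot|x,\theta)\ne0$. Then there are numbers $a(x)\ne0$ and $f(x)$ such that*

$$\mathrm E[D_t\mid x_t=x,\,r_t,\,x_{t+1}]=a(x)\,d_t+f(x).$$

*If the rule is also efficient, then $D_t=a(x)\,d_t+f(x)$ on every cycle through $x$. An efficient rule of broadcast form exists at any prescribed nondegenerate local maximum $(\theta,p)$.*

The proof is in Section E. Theorem 2.4 of [1] shows that the signal $d_t+f(x_t)$ suffices for gradient ascent, and Theorem 3.1 is a converse. It complements the finding of Frémaux, Sprekeler and Gerstner [22] that reward-modulated plasticity needs a stimulus-specific reward prediction. It also separates two kinds of evidence. Every exact broadcast rule, including the actor-only one, produces a total modulation whose trial average looks like a TD error. Efficiency requires agreement on each trial.

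## 4 Discussion

For exact policy learning in nearly uniform layered tasks, memory and data can be exchanged at an almost inverse-linear rate. Within the range $W\lesssim m\lesssim S$, and up to a logarithm, dividing the number of variables by some factor multiplies the asymptotic number of cycles by the same factor. Multi-step TD learning achieves this rate. At the efficient end, a single broadcast signal has to be the TD error.

The scope of the lower bound should be kept in mind. It is asymptotic, and it is proved on a neighborhood whose size depends on $H$, $W$ and the actor. It does not cover replay buffers, fast variables carried between cycles, or rest points with singular Jacobians. In nearly uniform environments the effect of an action decays quickly, so a learner that accepts a small bias may truncate its returns. Theorem 2.4(ii) limits what this achieves at each order of accuracy, but it is not a finite-sample bound. It remains open whether the logarithm can be removed, and whether the lower bound holds throughout $\mathcal P$.

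## References

[1] D. Di Castro, D. Volkinshtein and R. Meir. Temporal difference based actor critic learning - convergence and neural implementation. *NIPS 21*, 2008.

[2] P. Marbach and J. Tsitsiklis. Simulation-based optimization of Markov reward processes. *IEEE Trans. Automatic Control*, 46, 2001.

[3] R. Sutton, D. McAllester, S. Singh and Y. Mansour. Policy gradient methods for reinforcement learning with function approximation. *NIPS 12*, 2000.

[4] V. Konda and J. Tsitsiklis. On actor-critic algorithms. *SIAM J. Control Optim.*, 42, 2003.

[5] W. Schultz, P. Dayan and P. R. Montague. A neural substrate of prediction and reward. *Science*, 275, 1997.

[6] R. Sutton and A. Barto. *Reinforcement Learning: An Introduction*, 2nd ed. MIT Press, 2018.

[7] S. Singh and P. Dayan. Analytical mean squared error curves for temporal difference learning. *Machine Learning*, 32, 1998.

[8] D. Cheikhi and D. Russo. On the statistical benefits of temporal difference learning. *ICML*, 2023.

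[9] E. Greensmith, P. Bartlett and J. Baxter. Variance reduction techniques for gradient estimates in reinforcement learning. *JMLR*, 5, 2004.

[10] J. Huang and N. Jiang. From importance sampling to doubly robust policy gradient. arXiv:1910.09066.

[11] N. Kallus and M. Uehara. Statistically efficient off-policy policy gradients. *ICML*, 2020.

[12] C. Ni, R. Zhang, X. Ji, X. Zhang and M. Wang. Optimal estimation of off-policy policy gradient via double fitted iteration. arXiv:2202.00076.

[13] R. Raz. Fast learning requires good memory: a time-space lower bound for parity learning. *FOCS*, 2016.

[14] V. Sharan, A. Sidford and G. Valiant. Memory-sample tradeoffs for linear regression with small error. *STOC*, 2019.

[15] H. Abelson. Lower bounds on information transfer in distributed computations. *J. ACM*, 27, 1980.

[16] T. Ananyan and M. Hochster. Small subalgebras of polynomial rings and Stillman's conjecture. *J. Amer. Math. Soc.*, 33, 2020.

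[17] M. Kumar. A quadratic lower bound for homogeneous algebraic branching programs. *Computational Complexity*, 28, 2019.

[18] B. Klartag. Eldan's stochastic localization and tubular neighborhoods of complex-analytic sets. *J. Geom. Anal.*, 28, 2018.

[19] N. Bansal. On a generalization of iterated and randomized rounding. *STOC*, 2019.

[20] B. Polyak and A. Juditsky. Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.*, 30, 1992.

[21] G. Fort. Central limit theorems for stochastic approximation with controlled Markov chain dynamics. *ESAIM: Probability and Statistics*, 19, 2015.

[22] N. Frémaux, H. Sprekeler and W. Gerstner. Functional requirements for reward-modulated spike-timing-dependent plasticity. *J. Neuroscience*, 30, 2010.

[23] P. Kokotović, H. Khalil and J. O'Reilly. *Singular Perturbation Methods in Control*. Academic Press, 1986.

[24] E. M. Chirka. *Complex Analytic Sets*. Kluwer, 1989.

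[25] D. Eisenbud. *Commutative Algebra with a View Toward Algebraic Geometry*. Springer, 1995.

# Supplementary Material

There are finitely many possible cycles. All expectations below are therefore finite sums, smooth in $\theta$ and polynomial in the environment.

## A Proofs of Lemmas 2.1 and 2.2

**Lemma 2.1.** For $w'$ with actor part $\theta'$, put

$$E(w',p')=\nabla J(\theta',p')-\Lambda\bar g(w',p').$$

By (2), $\partial_{w'}E(w,p)=(\mathcal H\ \ 0)-\Lambda A=0$. The left side of (3) is $E(w,p')$, and

$$E(w,p')=E(w(p'),p')+\sum_{i=1}^m\big(w_i-w_i(p')\big)\int_0^1\partial_{w'_i}E\big(sw+(1-s)w(p'),\,p'\big)\,ds .$$

Both factors of each summand vanish at $p'=p$. The first term is $\nabla J$ evaluated at the actor part of $w(p')$. It is zero for an exact rule and $O(|p'-p|^{k+1})$ for a rule exact to order $k$. ∎

**Lemma 2.2.** Differentiating (3) at $p$ gives

$$\mathrm E[\zeta\sigma]=\Lambda\,\partial_p\bar g[\dot p]=\partial_p\nabla J[\dot p]. \tag{5}$$

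Hence $\mathcal V^*$ is the squared norm of the projection of $v^\top\zeta$ onto the linear space of scores. This proves the first claim.

For the second, define

$$\tilde\phi(x,u)=\frac{\phi(x,u)}{\mathrm E[\phi^2|x]},\qquad\text{so that}\quad \mathrm E[\tilde\phi|x]=0,\quad \mathrm E[\phi\tilde\phi|x]=1,\quad \mathrm E[\tilde\phi^2|x]\le1. \tag{6}$$

The perturbation $\dot p=p^\circ r\tilde\phi$ leaves the state transitions unchanged and adds $\tilde\phi(x,u)$ to the mean reward. It therefore changes $v^\top\nabla J$ at rate $H$. Its score is a sum of $H$ martingale differences, each of variance at most $2$ because $p\ge p^\circ/2$. Thus $\mathcal V^*\ge H^2/(2H)$. ∎

## B Proof of Theorem 2.3

**Exactness and stability.** Suppose the tables equal the true values for the current policy. Then $\tilde d_j$ is the sum of the $d_t$ over segment $j$, so the mean critic update is zero. Since $\mathrm E[\psi_td_s]=0$ for $s\ne t$, the mean actor update is $\nabla J$, by (1). This gives a rest point above each $\theta^*(p')$.

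In actor and critic blocks, the Jacobian has the form

$$\begin{pmatrix}A_{11}&A_{12}\\ \Gamma A_{21}&\Gamma A_{22}\end{pmatrix}.$$

The block $A_{22}$ is triangular with diagonal entries $-\pi(x)$, where $\pi(x)>0$ is the probability that a cycle visits $x$. The Schur complement $A_{11}-A_{12}A_{22}^{-1}A_{21}$ is the derivative of the mean actor update along the true values, which is $\mathcal H$. The Jacobian is therefore invertible. Since $A_{22}$ and its Schur complement are both Hurwitz, the whole matrix is Hurwitz for large $\Gamma$ [23, Chapter 2].

**The function $\zeta$.** For $x$ in layer $t$, let $\ell(x)=\nabla\log\pi(x)=\mathrm E[\sum_{s<t}\psi_s\mid x_t=x]$. We claim that

$$\zeta=\sum_{j<M}\big(e_j+\ell(x_{t_j})\big)\tilde d_j-\nabla R. \tag{7}$$

With $\ell$ held fixed, the right side is a linear combination $\Lambda'g$ of the updates. For $j\ge1$, the derivative of its mean with respect to $\tilde h_j(x)$ is

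$$\mathrm E\big[(e_{j-1}+\ell(x_{t_{j-1}})-e_j-\ell(x))\,1\{x_{t_j}=x\}\big],$$

which vanishes by the Markov property. For $j=0$ the derivative vanishes because $\mathrm E[e_0]=0$ and $\ell(x^*)=0$. Along the true values the mean is $\nabla J$. Hence $\Lambda'A=(\mathcal H\ \ 0)$, which proves (7).

**The variance.** For $p\in\mathcal P$, each row of each state transition matrix $P_t$ is at least half the uniform distribution. Thus $P_t$ contracts the oscillation of functions, and the $\ell_1$ norm of measures of total mass zero, by a factor $1/2$. The oscillation of $h$ on a layer is then at most $4$, and $|d_t|\le6$.

Let a dot denote differentiation in the direction $v$. We have $\dot\pi_{t+1}=\dot\pi_tP_t+\pi_t\dot P_t$ and $|\dot P_t|\le BP_t$ entrywise, so $\|\dot\pi_t\|_1\le2B$. Transition probabilities into layers $2,\dots,H$ lie in $[1/(2W),2/W]$. The same recursion therefore gives $|v^\top\ell|\le9B$.

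Put $Y_j=v^\top(e_j+\ell(x_{t_j}))\tilde d_j$. Given $x_{t_j}$, both $v^\top e_j$ and $\tilde d_j$ are sums of at most $L$ bounded martingale differences. Their fourth moments are $O(B^4L^2)$ and $O(L^2)$ respectively. By Cauchy-Schwarz, $\mathrm E[Y_j^2|x_{t_j}]=O(B^2L^2)$.

For $i<j$, the contraction shows that $\mathrm E[Y_j|x_{t_{i+1}}]$ has oscillation $O(2^{i-j}BL)$. Hence $|\mathrm{Cov}(Y_i,Y_j)|=O(2^{i-j}B^2L^2)$. Summing, and using $ML\le2H$, gives $\mathcal V=O(B^2HL)$. ∎

## C Proof of Lemma 2.6

We use one standard fact [24]. If an affine subspace of dimension $\kappa+1$ passes through $z\in V$, its intersection with $V$ has positive dimension at $z$. The intersection therefore contains the image of a nonconstant holomorphic map from a disc, taking the center to $z$.

**Step 1: a second moment.** For $|z_i|^2\le\beta_i\le1$, let $X_1,\dots,X_n$ be independent complex random variables with $\mathrm EX_i=z_i$ and $\mathrm E|X_i|^2=\beta_i$. Set

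$$\Psi(z,\beta)=\mathrm E|F(X)|^2,\qquad s_i=\beta_i-|z_i|^2,\qquad s=\sum_is_i .$$

Because $F$ is multi-affine, $\Psi$ depends only on these moments and is affine in each triple $(z_i,\bar z_i,\beta_i)$. Also $\Psi\ge|F(z)|^2$, $\Psi(0,\mathbf 1)=\|F\|^2$, and $\Psi_{\beta_i}=\mathrm E|\partial_iF(X)|^2\ge0$.

Let $\mathcal I=\{i:s_i>0\}$, and let $\mathcal L=(\Psi_{z_i\bar z_j})_{i,j\in\mathcal I}$, with derivatives taken at fixed $\beta$. The diagonal of $\mathcal L$ is zero. We claim that

$$\mathcal L+\mathrm{diag}\big(\beta_i\Psi_{\beta_i}/s_i\big)\succeq0. \tag{8}$$

Put $k_i=(\beta_i-\bar z_iX_i)/s_i$. Then

$$\mathrm Ek_i=1,\qquad \mathrm E[k_i\bar X_i]=0,\qquad \mathrm E|k_i|^2=\beta_i/s_i.$$

For affine functions $G=G_0+G_1X_i$ and $G'=G_0'+G_1'X_i$, it follows that

$$\partial_{z_i}\mathrm E[G\overline{G'}]=G_1\overline{G_0'}=\mathrm E[k_i(\partial_iG)\overline{G'}].$$

Apply this identity in coordinate $i$ and its conjugate in a coordinate $j\ne i$. By independence,

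$$\Psi_{z_i\bar z_j}=\mathrm E\langle k_i\partial_iF,\ k_j\partial_jF\rangle .$$

Moreover $\mathrm E|k_i\partial_iF|^2=\beta_i\Psi_{\beta_i}/s_i$. The matrix in (8) is thus a Gram matrix, which proves the claim.

**Step 2: a maximizer.** Let $(z,\beta)$ maximize

$$U(z,\beta)=\sum_i\beta_i-2\kappa\log(2\kappa+s)-\Psi(z,\beta)$$

over the compact set $\{z\in V,\ |z_i|^2\le\beta_i\le1\}$. We show that $s\le2\kappa$ at this point. We may assume that $\mathcal I$ is nonempty. Put $\lambda=2\kappa/(2\kappa+s)$.

For $i\in\mathcal I$ it is feasible to decrease $\beta_i$. Hence $U_{\beta_i}\ge0$, that is,

$$\Psi_{\beta_i}\le1-\lambda. \tag{9}$$

The complex Hessian of $U$ in the variables $(z_i)_{i\in\mathcal I}$ is $Q=\lambda\,\mathrm{Id}-\mathcal L$ plus a positive semidefinite matrix. We claim that $Q$ has at most $\kappa$ positive eigenvalues.

Otherwise $U(\cdot,\beta)$ is strictly plurisubharmonic near $z$ on an affine subspace of dimension $\kappa+1$ along which only the coordinates in $\mathcal I$ vary. Take a nonconstant holomorphic disc centered at $z$ in the intersection of this subspace with $V$. After shrinking the disc, all its points are feasible. On the disc $U$ is subharmonic, with positive Laplacian outside a discrete set. It cannot have a maximum at the center, which is a contradiction.

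Now set $\tilde Q=\mathrm{diag}(\sqrt{s_i})\,Q\,\mathrm{diag}(\sqrt{s_i})$. This matrix also has at most $\kappa$ positive eigenvalues, and its trace is $\lambda s$. By (8) and (9),

$$\tilde Q\preceq\mathrm{diag}(\lambda s_i+\beta_i\Psi_{\beta_i})\preceq\mathrm{Id}.$$

Therefore $\lambda s\le\kappa$, which is equivalent to $s\le2\kappa$.

**Step 3: comparison with the origin.** The inequality $U(z,\beta)\ge U(0,\mathbf 1)$ gives

$$\Psi(z,\beta)+\sum_i(1-\beta_i)\le\|F\|^2+2\kappa\log\Big(1+\frac n{2\kappa}\Big).$$

Adding $s\le2\kappa$ and using $|F(z)|^2\le\Psi$ completes the proof. ∎

## D Proof of Theorem 2.4

Write $\xi=v^\top\zeta$, so that $\mathcal V=\mathrm E[\xi^2]$. Fix an integer $1\le L\le H-1$. Matrix norms $|\cdot|$ are Frobenius norms.

**Step 1: a complex family of environments.** Among layers $2,\dots,H$, choose $\lfloor(H-1)/L\rfloor$ disjoint blocks of $L$ consecutive layers. A *chain* is a block together with a frequency $\alpha\in\mathbb Z_W\setminus\{0\}$. The number $N$ of chains satisfies

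$$NL\ge\frac{(W-1)(H-1)}2\ge\max\Big\{\frac{(W-1)H}4,\ \frac S6\Big\}. \tag{10}$$

For each layer $t$ in a block and each $\alpha\ne0$, introduce complex variables $b_{t,\alpha}$ and $c_{t,\alpha}$. Introduce $z_{t,\alpha}$ when $t$ and $t+1$ lie in the same block. Variables not introduced are zero. There are $n=N(L-1)$ variables $z$.

With $\chi_\alpha(x)=e^{2\pi\mathrm i\alpha x/W}$ and $\tilde\phi$ as in (6), perturb step $t$ by

$$p'=p+p^\circ\sum_{\alpha\ne0}\Big(b_{t+1,\alpha}\,\tilde\phi(x,u)\overline{\chi_\alpha(y)}+z_{t,\alpha}\,\chi_\alpha(x-y)+c_{t,\alpha}\,r\chi_\alpha(x)\Big). \tag{11}$$

The rows still sum to one, so (11) is a linear family in the complexified space of environments. Polynomials and formal Taylor series in $p'-p$ can be restricted to it.

Define two polynomial matrices, with rows indexed by $b$ and columns by $c$:

$$G(z)=\partial_b\partial_c\,v^\top\nabla J(\theta,p')\big|_{b=c=0},\qquad F(z)=\partial_b\partial_c\,\mathrm E_{\theta,p'}[\xi]\big|_{b=c=0}.$$

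Each variable occurs linearly in a single step of the cycle, so $F$ is multi-affine.

**Step 2: the matrix $G$ at $p=p^\circ$.** In this case (11) gives

$$\mathrm E[\chi_\alpha(x_{t+1})|x_t,u_t]=z_{t,\alpha}\chi_\alpha(x_t)+b_{t+1,\alpha}\tilde\phi(x_t,u_t),\qquad \mathrm E[r_t|x_t,u_t]=\sum_\alpha c_{t,\alpha}\chi_\alpha(x_t).$$

Under the policy $\theta+\epsilon v$, with $\tilde\phi$ held fixed, (6) gives $\mathrm E[\tilde\phi|x]=\epsilon+O(\epsilon^2)$ in every state. Iterating the first identity, we obtain

$$v^\top\nabla J(\theta,p')=\sum_\alpha\sum_{i\le j}b_{i,\alpha}\,z_{i,\alpha}\cdots z_{j-1,\alpha}\,c_{j,\alpha}-v^\top\nabla R .$$

Thus $G$ equals a block diagonal matrix $G^\circ(z)$ with one $L\times L$ block per chain. Each block is upper triangular, with entries $z_{i,\alpha}\cdots z_{j-1,\alpha}$ for $i\le j$.

**Step 3: the coefficients of $F$ at $p=p^\circ$.** We claim that, for any real function $\xi$ of the cycle,

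$$\|F\|^2\le(W-1)\,\mathrm E[\xi^2]. \tag{12}$$

Under $p^\circ$ the state sequence $\mathbf x=(x_2,\dots,x_H)$ is uniform on $\mathbb Z_W^{H-1}$. Given $\mathbf x$, the actions and rewards are independent. The functions $\tilde\phi(x_{i-1},u_{i-1})r_j$ are therefore conditionally orthogonal, with norms at most one. Put

$$\xi_{ij}(\mathbf x)=\mathrm E[\xi\,\tilde\phi(x_{i-1},u_{i-1})\,r_j\mid\mathbf x].$$

Bessel's inequality gives $\sum_{i,j}\mathrm E[\xi_{ij}^2]\le\mathrm E[\xi^2]$.

Expand the likelihood ratio of (11). If the monomial $b_{i,\alpha}c_{j,\alpha'}\prod_tz_{t,\alpha_t}$ occurs, its coefficient in $\mathrm E_{\theta,p'}[\xi]$ is

$$\mathrm E\Big[\xi_{ij}(\mathbf x)\,\overline{\chi_\alpha(x_i)}\,\chi_{\alpha'}(x_j)\prod_{t=2}^{H-1}\chi_{\alpha_t}(x_t-x_{t+1})\Big],$$

where $\alpha_t=0$ means that no $z$ variable of step $t$ is present. This is a Fourier coefficient of $\xi_{ij}$.

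For fixed $i,j,\alpha$, distinct monomials give distinct characters. Indeed, the sum of the frequencies of all coordinates is $\alpha'-\alpha$, which determines $\alpha'$. The partial sums then determine the $\alpha_t$. Parseval's identity, summed over $i$, $j$ and the $W-1$ choices of $\alpha$, proves (12).

**Step 4: the neighborhood.** The coefficients of $G$, the linear map $\xi\mapsto F$, and the positive definite form $\mathrm E_{\theta,p}[\xi^2]$ are finite-dimensional objects. They depend continuously on $(\theta,p)$ and do not involve the rule. We can therefore choose $\mathcal N\subset\Theta\times\mathcal P$ so that the following hold on $\mathcal N$ for each of the finitely many values of $L$:

- $\|F\|^2\le2(W-1)\mathrm E[\xi^2]$ for every $\xi$.
- The norms of the matrix coefficients of $G-G^\circ$ sum to at most $1/8$.

In particular, $|G(z)-G^\circ(z)|\le1/8$ on the closed unit polydisc.

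**Step 5: a variety of low rank.** Suppose the rule is exact. By Lemma 2.1, the polynomial

$$\Phi(z,b,c)=v^\top\nabla J(\theta,p')-\mathrm E_{\theta,p'}[\xi]$$

equals $\sum_{i\le m}q_i\tilde q_i$, where the factors are now scalar formal power series without constant terms. Put $\kappa=2m$. Let $\mathfrak a\subset\mathbb C[[z]]$ be the proper ideal generated by the $\kappa$ series $q_i(z,0,0)$ and $\tilde q_i(z,0,0)$. The product rule gives

$$G-F\equiv\sum_{i\le m}\big(\partial_bq_i\,(\partial_c\tilde q_i)^\top+\partial_b\tilde q_i\,(\partial_cq_i)^\top\big)\Big|_{b=c=0}\pmod{\mathfrak a}.$$

The right side is a sum of $\kappa$ matrices of rank at most one. Hence every minor of $G-F$ of size $\kappa+1$ belongs to $\mathfrak a$.

By Krull's height theorem, $\dim\mathbb C[[z]]/\mathfrak a\ge n-\kappa$. The minors are polynomials, and completion preserves the dimension of a Noetherian local ring [25]. It follows that the algebraic set

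$$\{z:\ \operatorname{rank}(G(z)-F(z))\le\kappa\}$$

has an irreducible component $V$ through $0$ of dimension at least $n-\kappa$.

**Step 6: a point with long-range effects.** Apply Lemma 2.6 to $V$ and $\sqrt\Delta\,F/\|F\|$, or to $F$ itself if $F=0$. We obtain $z\in V$ in the closed unit polydisc with

$$|F(z)|^2\le2\|F\|^2\le4(W-1)\mathcal V,\qquad \sum_{t,\alpha}(1-|z_{t,\alpha}|^2)\le2\Delta. \tag{13}$$

Call a chain *good* if it contributes at most $1/2$ to the last sum. At least $N-4\Delta$ chains are good.

In a good chain, every upper triangular entry of the block of $G^\circ(z)$ has squared modulus at least $1/2$. Number its layers $1,\dots,L$. The entries with $i\le\lceil L/2\rceil\le j$ form a submatrix of rank one with at least $L^2/4$ entries. The block therefore has a singular value whose square is at least $L^2/8$. By the Eckart-Young theorem, the squared distance from $G^\circ(z)$ to the matrices of rank at most $\kappa$ is at least

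$$(N-4\Delta-\kappa)\,L^2/8. \tag{14}$$

Now assume that

$$S\ge1200\,\kappa L(1+\log L). \tag{15}$$

By (10), $y=N/\kappa\ge200(1+\log L)$. Since $n\le NL$,

$$4\Delta+\kappa\le\kappa\big(9+8\log(yL)\big)\le\kappa y/2=N/2 .$$

So (14) is at least $NL^2/16$. The matrix $G(z)-F(z)$ has rank at most $\kappa$, and Step 4 gives

$$|F(z)|\ge\frac{\sqrt N\,L}4-\frac18\ge\frac{\sqrt N\,L}8 .$$

Combining this with (13) and (10), we conclude that under (15)

$$\mathcal V\ge\frac{NL^2}{256(W-1)}\ge\frac{HL}{1024}. \tag{16}$$

**Step 7: proof of (i).** Put

$$\rho_0=\frac{S/m}{2400\,(1+\log(2+S/m))},$$

which is within an absolute constant factor of $\rho$. If $\rho_0\ge1$, take $L=\lfloor\min\{H-1,\rho_0\}\rfloor$. Then (15) holds with $\kappa=2m$, and (16) proves (i). If $\rho_0<1$, the bound $\mathcal V\ge H/2$ of Lemma 2.2 suffices.

**Step 8: proof of (ii).** Let $L\le k-1$, and discard all terms of $\Phi$ of total degree greater than $L+1$. By Lemma 2.1, the remaining polynomial is

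$$\sum_{i\le m}\sum_{j=1}^{L}(q_i)_j\,(\tilde q_i)_{\le L+1-j},$$

where the subscripts denote a homogeneous part and a truncation. This is a sum of $mL$ products of polynomials without constant terms.

The truncation removes from $G$ and $F$ the terms of degree greater than $L-1$. It leaves $G^\circ$ unchanged and preserves both properties in Step 4. Steps 5 and 6 therefore apply with $\kappa=2mL$.

If $\rho_0\ge1$, the choice $L=\lfloor\min\{H-1,k-1,\sqrt{\rho_0}\}\rfloor$ satisfies (15), and (16) proves (ii). Otherwise Lemma 2.2 again suffices. ∎

## E Proof of Theorem 3.1

**The conditional mean.** Choose a component $\psi^i$ of $\psi$ that is not identically zero at $x$. Let $\delta(r,y)$ be any function whose values sum to zero. Perturb the environment at $x$ only, in the direction

$$\dot p(r,y|x,u)=\psi^i(x,u)\,\delta(r,y).$$

Since $\mathrm E[\psi^i|x]=0$, the law of the state and reward sequence does not change. Neither do $\pi$, $h$, or the functions $\bar D_s=\mathrm E[D_s|x_s,r_s,x_{s+1}]$.

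Given the state and reward sequence, the law of $u_s$ depends only on $(x_s,r_s,x_{s+1})$. We may therefore replace $D_s$ by $\bar D_s$ when taking the mean of (4). Write $\epsilon(x,u)=(\Lambda e(x,u))_i$. By (1), component $i$ of (5) becomes

$$\mathrm E[\epsilon\psi^i|x]\sum_{r,y}\delta(r,y)\bar D_t(x,r,y)=\mathrm E[(\psi^i)^2|x]\sum_{r,y}\delta(r,y)\,d_t(x,r,y).$$

The TD error depends on $r$, so the right side is nonzero for some $\delta$. Hence $\mathrm E[\epsilon\psi^i|x]\ne0$. Put $a(x)=\mathrm E[(\psi^i)^2|x]/\mathrm E[\epsilon\psi^i|x]$. Then $\bar D_t-a(x)d_t$ is orthogonal to every $\delta$ of sum zero, so it is a constant $f(x)$.

**Single cycles.** If the rule is efficient, Lemma 2.2 shows that $\zeta_i$ is a score. In particular it is a sum of functions of single transitions. Since $\mathrm E[\epsilon\psi^i|x]\ne0$ and $\mathrm E[\psi^i|x]=0$, there are actions $u,u'$ with $\epsilon(x,u)\ne\epsilon(x,u')$.

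Compare two cycles through $x$ that differ only in using $u$ or $u'$ at step $t$. Both have positive probability. The difference between their values of $\zeta_i$ depends only on $(r_t,x_{t+1})$. By (4), it also equals $(\epsilon(x,u)-\epsilon(x,u'))D_t$ plus a constant. Thus, on cycles through $x$, the signal $D_t$ depends only on $(r_t,x_{t+1})$, and so $D_t=\bar D_t$.

**Existence.** For Algorithm 1 with $L=1$, formula (7) expresses $\zeta$ as a sum of functions of single transitions, and $\mathrm E[\zeta]=0$. Reveal the actions and their outcomes in turn. By the Markov property, the resulting martingale decomposition is

$$\zeta=\sum_t\nu(x_t,u_t)+\sigma,$$

where $\mathrm E[\nu|x]=0$ and each component of $\sigma$ is a score. Fix this function $\nu$, and subtract

$$\sum_t\Big(\nu(x_t,u_t)-\sum_u\mu(u|x_t,\theta')\,\nu(x_t,u)\Big)$$

from the actor update, where $\theta'$ is the current parameter. The mean update is unchanged for every parameter and environment, so the rule remains exact with the same $\Lambda$. It still has broadcast form. The actor update enters (7) with the identity as its coefficient, so the new rule has $\zeta=\sigma$. By Lemma 2.2 it is efficient at $(\theta,p)$. ∎
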